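\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\UB}{\mathbb B}
\newcommand{\cR}{\mathcal R}
\newcommand{\Lin}{{\rm L}(\X,\Y)}
\newcommand{\IE}{{\rm IE}}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\Liplsc}{Liplsc}
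\DeclareMathOperator{\val}{val}

\title{Necessary and sufficient conditions for the stability of ideal
efficient solutions in parametric vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Lipschitz lower semicontinuity of the ideal efficient solution
mapping of a parametric vector optimization problem in Banach spaces.
A sufficient condition proposed by Uderzo is shown to fail for linear data.
We replace it with a derivative-free condition of feasible descent and obtain
an estimate of the modulus that cannot be improved. When there are at least
two criteria we also prove converses. If the parameters include the linear
perturbations of the objective, then local solvability, Lipschitz lower
semicontinuity, feasible descent in the order and uniform sharpness are all
equivalent. They are also equivalent for a generic family with no added
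parameters, provided that the spaces are finite-dimensional or the feasible
region is bounded. The radius of solvability is computed exactly. For smooth
inequality constraints, both this radius and the modulus are expressed through
the unperturbed data.
\end{abstract}

\section{Introduction and problem statement}

When several criteria are optimized at once, the best one can hope for is a
feasible choice that is at least as good as every other under all of them.
Such a choice is called ideal efficient. Compactness and continuity do not
ensure that it exists. Its stability analysis therefore has to decide first
whether solutions survive a perturbation, and only then how far they move.

Let $(P,d)$ be a metric space, let $\X\ne\{0\}$ and $\Y$ be real Banach spaces,
and let $C\subset\Y$ be a closed, convex, pointed cone with $C\ne\{0\}$.
Given $f:P\times\X\to\Y$ and $\cR:P\rightrightarrows\X$, we write
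$f_p=f(p,\cdot)$ and consider the problems
\[
 C\hbox{-}\min\ f_p(x)\quad\hbox{subject to}\quad x\in\cR(p).
 \tag{${\rm VOP}_p$}
\]
Their \emph{ideal efficient solution mapping} is
\[
 \IE(p)=\{x\in\cR(p):\ f_p(\cR(p))\subseteq f_p(x)+C\}.
\]
A mapping $\Phi:P\rightrightarrows\X$ is \emph{Lipschitz l.s.c.} at a point
$(\bar p,\bar x)$ of its graph if, for some $L>0$, the set $\Phi(p)$ meets the
closed ball $\ball{\bar x}{Ld(p,\bar p)}$ for all $p$ near $\bar p$. The infimum
of these $L$ is the modulus $\Liplsc\Phi(\bar p,\bar x)$. The mapping is
\emph{Lipschitz u.s.c.} at $\bar p$ if
$\sup_{x\in\Phi(p)}\dist(x,\Phi(\bar p))\le Ld(p,\bar p)$ near $\bar p$, and its
modulus is defined likewise. For single-valued mappings the two properties
coincide with \emph{calmness}, whose modulus is written $\clm\Phi(\bar p)$.

The quantitative stability of $\IE$ was studied by Uderzo \cite{U23}, building
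on his work on set-valued inclusions \cite{U21}. Later, conditions for global
solvability and for continuous selections were given in \cite{U24}. Upper
semicontinuity and generic continuity, relative to the class of solvable
problems, were proved in \cite{DKC} for ideal equilibria of games. We know of
no characterization of the Lipschitz lower semicontinuity of $\IE$.

Our starting point is \cite[Theorem 2]{U23}; all statements and numbers quoted
from that paper are those of its arXiv version. The theorem assumes that $f$ is
Lipschitz with constant $\ell_f$, that $\cR$ is Lipschitz u.s.c.\ at $\bar p$ and
Lipschitz l.s.c.\ at $(\bar p,\bar x)$ with moduli $r_+$ and $r_-$, and that the
mappings $f_p$ are Bouligand differentiable near $\bar x\in\IE(\bar p)$. It also
assumes that, for some $\sigma>1$, each $(p,x)$ near $(\bar p,\bar x)$ with
$x\notin\IE(p)$ admits a unit vector $u$ such that
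\begin{equation}\label{eq:U}
 {\rm D}_Bf_p(x;u)+\sigma\UB\subseteq -C,
\end{equation}
where $\UB$ is the closed unit ball. It asserts that $\IE$ is then Lipschitz
l.s.c.\ at $(\bar p,\bar x)$, with
\begin{equation}\label{eq:Uest}
 \Liplsc\IE(\bar p,\bar x)\le\frac{\ell_f(2+r_+)+r_-}{\sigma-1}.
\end{equation}
The direction $u$ is unrelated to the feasible region, and for this reason the
statement needs to be corrected before it can be strengthened.

\begin{example}\label{ex:counter}
Let $P=[0,1]$, let $\X=\Y=\R^2$ be Euclidean, and let $C=\R^2_+$. Put
\[
 f_p(x)=2x,\qquad \cR(p)=\{x\in\R^2_+:\ x_1+x_2\ge p\},\qquad \bar p=0,\quad\bar x=0.
\]
Then $\IE(0)=\{0\}$, $r_+=0$ and $r_-=1/\sqrt2$. Inclusion \eqref{eq:U} holds
everywhere with $u=-(1,1)/\sqrt2$ and $\sigma=\sqrt2$, so all the above
hypotheses are met. For $p>0$, however, an ideal efficient solution would lie
componentwise below both $(p,0)$ and $(0,p)$, and no feasible point does. Hence
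$\IE(p)=\varnothing$ for all $p>0$. Multiplying $f$ by a large constant shows
that no higher threshold for $\sigma$ helps.
\end{example}

This paper determines what does govern the stability of $\IE$. The results are
the following.
\begin{itemize}
\item Descent along feasible points, at any rate $\sigma>0$, is sufficient.
Neither differentiability nor $\inte C\ne\varnothing$ is needed. The resulting
estimate is attained, and it is smaller than \eqref{eq:Uest} when $r_-=0$
(Theorem~\ref{thm:main}(I)).
\item Let $\dim\Y\ge2$ and let the linear perturbations of $f$ be among the
parameters. Then mere solvability forces the solution to be unique, sharp and
calm, and feasible descent becomes necessary (Theorem~\ref{thm:main}(II)).
\item For a generic family, feasible descent is necessary and sufficient with
the original parameter space (Theorem~\ref{thm:generic}).
\item For convex or smooth data there is an exact first-order criterion, which
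does not involve the solutions of the perturbed problems
(Theorem~\ref{thm:first} and Corollary~\ref{cor:nlp}).
\end{itemize}

Section~\ref{sec:2} treats a single problem and computes its distance from
unsolvability; this is the source of all the converses. Section~\ref{sec:3}
gives the result on set-valued inclusions needed for sufficiency.
Section~\ref{sec:4} contains the stability theorems, and Section~\ref{sec:5}
some closing comments.

As for notation, $\inte$, $\cl$ and $\bd$ refer to norm topologies, $\UB^*$ is
the closed unit ball of $\X^*$, and $\exc(A,B)=\sup_{y\in A}\dist(y,B)$.
The convex cone generated by $A$ is $\cone A$, with $\cone\varnothing=\{0\}$.
We set $\inf\varnothing=\dist(x,\varnothing)=+\infty$ and $1/\infty=0$.
The space of bounded linear operators is $\Lin$, and $x^*\otimes y$ is the
operator $x\mapsto\pair{x^*}{x}y$. Finally,
\[
 \Sigma=\{y^*\in\Y^*:\ \|y^*\|=1,\ \pair{y^*}{c}\ge0\ \ \forall c\in C\},
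 \qquad Z=\Y\setminus(C\cup-C).
\]

\section{An existence result stable under linear perturbations}\label{sec:2}

In this section the parameter is absent: $\cR$ is any nonempty subset of $\X$
and $f:\cR\to\Y$ is any mapping. The set of ideal efficient solutions is denoted
by $\IE(f,\cR)$. We first record some facts about the order.

\begin{remark}\label{rem:cone}
By the separation theorem, for $y\in\Y$ and $t\ge0$,
\begin{gather}
 y+t\UB\subseteq C\iff\pair{y^*}{y}\ge t\quad\forall y^*\in\Sigma,\label{eq:dual}\\
 \dist(-y,C)=\max\Big\{0,\ \sup_{y^*\in\Sigma}\pair{y^*}{y}\Big\}.\label{eq:dist}
\end{gather}
Since $C$ is pointed, $\Sigma$ separates the points of $\Y$.

Suppose that $\dim\Y\ge2$. Then $\Sigma$ is not contained in a line. Two
elements of $\Sigma$ that are not opposite are joined in $\Sigma$ by a normalized
segment, and opposite ones are joined through a third element. So $\Sigma$ is
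connected. The set $Z$ is open and invariant under nonzero scalars. It is
nonempty, because the connected set $\Y\setminus\{0\}$ is not the union of its
disjoint, nonempty, relatively closed subsets $\pm C\setminus\{0\}$.
\end{remark}

Given $\sigma>0$, call $\hat x\in\cR$ a \emph{$\sigma$-sharp solution} if
\begin{equation}\label{eq:sharp}
 f(x)-f(\hat x)+\sigma\|x-\hat x\|\UB\subseteq C,\qquad\forall x\in\cR.
\end{equation}
Let $\sh(f,\cR)$ be the supremum of the $\sigma$ for which such a point exists,
and $0$ if there are none. For $\Y=\R$ and $C=\R_+$, this is the usual notion of
sharp minimum \cite{Polyak}.

\begin{remark}\label{rem:sharp}
A sharp solution is the only ideal efficient solution. Indeed, all ideal
efficient solutions have the same value, and $0\notin\inte C$. Moreover, if
$\hat x$ is $\sigma$-sharp for $f$ and $h$ is Lipschitz on $\cR$ with constant
$\lambda<\sigma$, then $\hat x$ is $(\sigma-\lambda)$-sharp for $f+h$.
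\end{remark}

Define the \emph{radius of solvability} by
\[
 \rad(f,\cR)=\inf\{\|\Lambda\|:\ \Lambda\in\Lin,\ \IE(f+\Lambda,\cR)=\varnothing\}.
\]
This definition leaves the solutions of the perturbed problems free to move.
The next lemma shows that in many directions they cannot.

\begin{lemma}\label{lem:rigid}
Let $x^*\in\X^*$ and $y\in Z$. If $\IE(f,\cR)$ and $\IE(f+x^*\otimes y,\cR)$ are
both nonempty, then they are equal.
\end{lemma}

\begin{proof}
Take $x$ in the first set and $z$ in the second. Then
\[
 f(z)-f(x)\in C,\qquad f(x)-f(z)+\pair{x^*}{x-z}y\in C.
\]
Adding gives $\pair{x^*}{x-z}y\in C$. As $y\in Z$, this forces
$\pair{x^*}{x-z}=0$. Pointedness now yields $f(x)=f(z)$. So each of the two
objectives takes the same value at $x$ and $z$, and both points solve both
problems.
\end{proof}

\begin{theorem}[Radius of solvability]\label{thm:radius}
Let $\dim\Y\ge2$. Then
\begin{equation}\label{eq:radius}
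 \rad(f,\cR)=\sh(f,\cR),
\end{equation}
and the radius is unchanged if only operators of rank at most one are allowed.
If $f$ is Lipschitz on $\cR$, then also
\begin{equation}\label{eq:scal}
 \sh(f,\cR)=\inf_{y^*\in\Sigma}\sh(y^*\circ f,\cR).
\end{equation}
\end{theorem}

\begin{proof}
Let $\rho$ be the radius computed with operators of rank at most one.
Remark~\ref{rem:sharp} gives $\sh(f,\cR)\le\rad(f,\cR)\le\rho$. To prove that
$\rho\le\sh(f,\cR)$ we may assume $\rho>0$, so there is $\hat x\in\IE(f,\cR)$.

Fix $x^*\in\X^*$ with $\|x^*\|=1$. The set $M(y)=\IE(f+x^*\otimes y,\cR)$ is
nonempty for every $y$ in $U=\{y:\|y\|<\rho\}$. Given $y\in U$, choose $e\in Z$
with $y+e\in U$. For all $y'\in U$ near $y$ we have $y+e-y'\in Z$, so
Lemma~\ref{lem:rigid} gives $M(y')=M(y+e)=M(y)$. Thus $M$ is locally constant
on the connected set $U$. Hence $\hat x\in M(y)$ for all $y\in U$, that is,
\[
 f(x)-f(\hat x)+\pair{x^*}{x-\hat x}y\in C,\qquad\forall x\in\cR,\ \forall y\in U.
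\]
This holds for every unit $x^*$. Given $x$, choose $x^*$ with
$\pair{x^*}{x-\hat x}=\|x-\hat x\|$. We obtain \eqref{eq:sharp} for every
$\sigma\in(0,\rho)$, which proves the first assertion.

In \eqref{eq:scal}, the inequality $\le$ follows from \eqref{eq:dual}.
Conversely, let $\sigma>0$ be smaller than the infimum, and let $L$ be a
Lipschitz constant of $f$. Each $y^*\circ f$, $y^*\in\Sigma$, has a
$\sigma$-sharp minimizer $x(y^*)$. By Remark~\ref{rem:sharp},
$x(z^*)=x(y^*)$ whenever $L\|z^*-y^*\|<\sigma$. Since $\Sigma$ is connected,
$x(\cdot)$ is constant. By \eqref{eq:dual}, its value is $\sigma$-sharp for $f$.
\end{proof}

It is classical that a minimizer is sharp exactly when small linear
perturbations leave it in place; see \cite[Chapter 5]{Polyak}. Radii within
which a given point stays Pareto optimal have also been computed \cite{EK}.
Theorem~\ref{thm:radius} differs in assuming only that the perturbed problems
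have some solution. It has no scalar counterpart: for $f(x)=x^2$ on $[-1,1]$
one has $\rad=+\infty$ and $\sh=0$.

We next show that solvability under a perturbation $\Lambda$ typically implies
solvability under all nearby ones. What matters for the sequel is that this
holds uniformly over an arbitrary, possibly uncountable, family of problems.

\begin{proposition}\label{pro:thin}
Let $\dim\Y\ge2$. For each $j$ in an index set, let $\cR_j\subseteq\X$ be
nonempty and closed and let $f_j:\cR_j\to\Y$ be continuous. Put
\[
 E_j=\{\Lambda\in\Lin:\ \IE(f_j+\Lambda,\cR_j)\ne\varnothing\},\qquad E=\bigcap_jE_j.
\]
\begin{itemize}
\item[(i)] If every $\cR_j$ is bounded, then $E\setminus\inte E$ is nowhere dense.
\item[(ii)] If $\X$ and $\Y$ are finite-dimensional, then $E\setminus\inte E$ is
Lebesgue null.
\end{itemize}
\end{proposition}

\begin{proof}
(i) It suffices to prove $\inte\cl E\subseteq E$, for then $E\setminus\inte E$
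lies in the boundary of the closed set $\cl E$. Let
$\ball{\Lambda_0}{2r}\subseteq\cl E$ with $r>0$. Fix $j$, and let $D$ be the
diameter of $\cR_j$. Choose $y\in Z$ with $\|y\|=r$ and put
$\gamma=\dist(y,C\cup-C)>0$. Note that $ty+e\in C$ implies $\gamma|t|\le\|e\|$.

Let $\Lambda_1,\Lambda_2\in E_j\cap\ball{\Lambda_0}{r}$ have solutions $x_1,x_2$.
Take a unit $x^*$ with $\pair{x^*}{x_1-x_2}=\|x_1-x_2\|$. Given $\eta>0$, there is
$\Lambda_3\in E_j$, with a solution $x_3$, such that
$\|\Lambda_3-\Lambda_1-x^*\otimes y\|\le\eta$. Adding the optimality relations as
in Lemma~\ref{lem:rigid} gives $(\Lambda_3-\Lambda_k)(x_k-x_3)\in C$ for $k=1,2$.
Therefore
\[
 \gamma|\pair{x^*}{x_k-x_3}|\le D\|\Lambda_3-\Lambda_k-x^*\otimes y\|,\qquad k=1,2.
\]
Summing, $\gamma\|x_1-x_2\|\le D(2\eta+\|\Lambda_1-\Lambda_2\|)$. As $\eta$ is
arbitrary,
\[
 \gamma\|x_1-x_2\|\le D\|\Lambda_1-\Lambda_2\|.
\]
So along a sequence in $E_j$ converging to $\Lambda_0$ the solutions form a Cauchy
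sequence. Since $\cR_j$ and $C$ are closed and $f_j$ is continuous, its limit
belongs to $\IE(f_j+\Lambda_0,\cR_j)$. Thus $\Lambda_0\in E_j$ for all $j$.

(ii) The open set $Z$ contains a basis $(y_k)$ of $\Y$. Take a basis $(x_i^*)$ of
$\X^*$ and use the basis $(x_i^*\otimes y_k)$ to identify $\Lin$ with $\R^N$.
Let $\mu$ be Lebesgue outer measure. By Lemma~\ref{lem:rigid}, two points of
$E_j$ on a line parallel to a coordinate axis have a common solution. By
convexity of $C$, it solves all the problems in between. Consequently, \emph{if
$E_j$ contains the vertices of a box with edges parallel to the axes, it contains
the box.} Also, $E_j$ is a Borel set, being the projection of the closed, hence
$\sigma$-compact, set $\{(\Lambda,x):x\in\IE(f_j+\Lambda,\cR_j)\}$.

By the Lebesgue density theorem, applied to a measurable hull of $E$, almost
every point of $E$ is a point of outer density one. Let $\Lambda_0$ be such a
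point. There is a cube $Q=\Lambda_0+[-2r,2r]^N$ with
$\mu(E\cap Q)>(1-4^{-N})\mu(Q)$. Hence $\mu(Q\setminus E_j)<r^N$ for every $j$.

Fix $j$. Choose $t_i^-\in[-2r,-r]$ and $t_i^+\in[r,2r]$, $i=1,\dots,N$,
independently and uniformly. Each vertex of the box
$\Lambda_0+\prod_i[t_i^-,t_i^+]$ is uniformly distributed in a cube of volume
$r^N$, and these $2^N$ cubes are disjoint subsets of $Q$. The probability that
some vertex lies outside $E_j$ is thus at most $\mu(Q\setminus E_j)/r^N<1$.
So $E_j$ contains one of these boxes, and with it $\Lambda_0+[-r,r]^N$. Since $r$
does not depend on $j$, we conclude that $\Lambda_0\in\inte E$.
\end{proof}

\section{Parameterized set-valued inclusions with feasible descent}\label{sec:3}

Given $F:P\times\X\rightrightarrows\Y$ with nonempty values, put
\[
 \mathcal S(p)=\{x\in\cR(p):\ F(p,x)\subseteq C\},\qquad \nu_F(p,x)=\exc(F(p,x),C).
\]
As observed in \cite{U23}, the choice $F(p,x)=f_p(\cR(p))-f_p(x)$ gives
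$\mathcal S=\IE$. In \cite[Proposition 1]{U23} the constraint is handled through
the penalized function $\nu_F(p,x)+\dist(x,\cR(p))$. Its slope is estimated there
only at points where $\nu_F>0$, and this is the gap exposed by
Example~\ref{ex:counter}. In that example the penalized function is at least
\[
 2\max\{x_1,x_2,0\}+\max\{p-x_1-x_2,0\}/\sqrt2\ \ge\ p/\sqrt2 .
\]
It takes the value $p/\sqrt2$ at the infeasible point $x=0$, where $\nu_F$ vanishes.

We work on $\cR(p)$ instead. We use Ekeland's principle \cite{Eke} in the
following form. If $\varphi$ is l.s.c.\ and bounded below on a closed set
$S\subseteq\X$, $\varphi(x_0)<+\infty$ and $\sigma>0$, then some $\hat x\in S$
satisfies
\begin{equation}\label{eq:EVP}
 \varphi(\hat x)+\sigma\|\hat x-x_0\|\le\varphi(x_0),\qquad
 \varphi(\hat x)<\varphi(z)+\sigma\|z-\hat x\|\quad\forall z\in S\setminus\{\hat x\}.
\end{equation}
The argument below is the standard one for error bounds. Hypothesis (iii) is a
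local, constrained form of the Caristi-type condition used in \cite{U24}.

\begin{proposition}[Lipschitz lower semicontinuity of $\mathcal S$]\label{pro:svi}
Let $\bar x\in\mathcal S(\bar p)$. Let $\cR$ be closed-valued and Lipschitz l.s.c.\
at $(\bar p,\bar x)$ with modulus $r_-$. Suppose that there are $\delta,\sigma>0$
and $\alpha,\beta\ge0$ such that, for all $p\in\ball{\bar p}{\delta}$ and
$x\in\cR(p)\cap\ball{\bar x}{\delta}$:
\begin{itemize}
\item[(i)] $\nu_F(p,\cdot)$ is l.s.c.\ on $\cR(p)$;
\item[(ii)] $\nu_F(p,x)\le\alpha d(p,\bar p)+\beta\|x-\bar x\|$;
\item[(iii)] if $x\notin\mathcal S(p)$, then
$\nu_F(p,z)+\sigma\|z-x\|\le\nu_F(p,x)$ for some $z\in\cR(p)\setminus\{x\}$.
\end{itemize}
Then $\mathcal S$ is Lipschitz l.s.c.\ at $(\bar p,\bar x)$ and
$\Liplsc\mathcal S(\bar p,\bar x)\le r_-+(\alpha+\beta r_-)/\sigma$.
\end{proposition}

\begin{proof}
Let $s>r_-$. For $p$ near $\bar p$ there is $x_0\in\cR(p)$ with
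$\|x_0-\bar x\|\le s\,d(p,\bar p)\le\delta$. Apply \eqref{eq:EVP} to
$\nu_F(p,\cdot)\ge0$ on $\cR(p)$. By (ii), the resulting point satisfies
\[
 \|\hat x-\bar x\|\le\|x_0-\bar x\|+\frac{\nu_F(p,x_0)}{\sigma}
 \le\Big(s+\frac{\alpha+\beta s}{\sigma}\Big)d(p,\bar p).
\]
For $p$ close enough to $\bar p$ this is at most $\delta$. Then (iii) and the
second part of \eqref{eq:EVP} force $\hat x\in\mathcal S(p)$. It remains to let
$s\downarrow r_-$.
\end{proof}

\section{Stability criteria for ideal efficiency}\label{sec:4}

We return to $({\rm VOP}_p)$ and fix $\bar x\in\IE(\bar p)$. Unless otherwise
stated, the following assumptions are in force; $P$ may always be replaced by a
ball around $\bar p$.
\begin{itemize}
\item[$(\mathcal A_1)$] The sets $\cR(p)$ are nonempty, closed and contained in an
open set $\Omega$ on which every $f_p$ is continuous. The mapping $f_{\bar p}$ is
Lipschitz on $\Omega$ with constant $\ell$, and
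$\|f_p(x)-f_{\bar p}(x)\|\le a\,d(p,\bar p)$ for all $p\in P$ and $x\in\Omega$.
\item[$(\mathcal A_2)$] $\cR$ is Lipschitz u.s.c.\ at $\bar p$ with modulus $r_+$,
and Lipschitz l.s.c.\ at $(\bar p,\bar x)$ with modulus $r_-$.
\end{itemize}
In the setting of \cite{U23} one can take $\Omega=\X$ and $a=\ell=\ell_f$.
Put $\nu(p,x)=\exc(f_p(\cR(p))-f_p(x),C)$. By \eqref{eq:dist},
\begin{equation}\label{eq:nu}
 \nu(p,x)=\sup\{\pair{y^*}{f_p(x)-f_p(w)}:\ y^*\in\Sigma,\ w\in\cR(p)\},
 \qquad x\in\cR(p).
\end{equation}
In particular, $\nu(p,\cdot)$ is l.s.c.\ on $\cR(p)$.

We use two conditions of feasible descent at a rate $\sigma>0$, one for the
merit function and one for the order. Each requires a $\delta>0$ such that, for
all $p\in\ball{\bar p}{\delta}$ and $x\in\cR(p)\cap\ball{\bar x}{\delta}$ with
$x\notin\IE(p)$, some $z\in\cR(p)\setminus\{x\}$ satisfies, respectively,
\begin{gather}
 \nu(p,z)+\sigma\|z-x\|\le\nu(p,x),\tag{${\rm D}_\sigma$}\\
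 f_p(x)-f_p(z)+\sigma\|z-x\|\UB\subseteq C.\tag{${\rm O}_\sigma$}
\end{gather}

\begin{lemma}\label{lem:descent}
Condition $({\rm O}_\sigma)$ implies $({\rm D}_\sigma)$. Moreover, suppose that for
all $(p,x)$ near $(\bar p,\bar x)$ with $x\in\cR(p)\setminus\IE(p)$, the mapping
$f_p$ is Bouligand differentiable at $x$ and \eqref{eq:U} holds for a unit vector
$u$ in the contingent cone to $\cR(p)$ at $x$. Then $({\rm O}_{\sigma'})$ holds for
all $\sigma'\in(0,\sigma)$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:dual} and \eqref{eq:nu}. For the second,
take $z_k\in\cR(p)\setminus\{x\}$ with $z_k\to x$ and $(z_k-x)/\|z_k-x\|\to u$.
By definition, ${\rm D}_Bf_p(x;\cdot)$ is continuous and positively homogeneous,
and $f_p(z)-f_p(x)={\rm D}_Bf_p(x;z-x)+o(\|z-x\|)$. Hence
$(f_p(z_k)-f_p(x))/\|z_k-x\|$ is eventually within $\sigma-\sigma'$ of
${\rm D}_Bf_p(x;u)$. Take $z=z_k$ for a large $k$.
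\end{proof}

\begin{lemma}\label{lem:growth}
Let $s_+>r_+$. Suppose that either $\tau=0$, or $\tau>0$ and $\bar x$ is a
$\tau$-sharp solution of $({\rm VOP}_{\bar p})$. Then, for all $p$ near $\bar p$,
all $x,z\in\cR(p)$ and all $y^*\in\Sigma$,
\begin{equation}\label{eq:growth}
 \pair{y^*}{f_p(z)-f_p(x)}\ge\tau\|z-\bar x\|-\ell\|x-\bar x\|
 -[2a+(\ell+\tau)s_+]\,d(p,\bar p).
\end{equation}
\end{lemma}

\begin{proof}
For $p$ near $\bar p$, each $z\in\cR(p)$ admits $w\in\cR(\bar p)$ with
$\|z-w\|\le s_+d(p,\bar p)$. By $(\mathcal A_1)$, the left side of
\eqref{eq:growth} is at least
\[
 \pair{y^*}{f_{\bar p}(w)-f_{\bar p}(\bar x)}-\ell\|z-w\|-\ell\|x-\bar x\|-2a\,d(p,\bar p).
\]
The first term is at least $\tau\|w-\bar x\|\ge\tau\|z-\bar x\|-\tau\|z-w\|$.
\end{proof}

The \emph{tilted family} consists of the problems with objective $f_p+\Lambda$
and feasible region $\cR(p)$. Its parameter $(p,\Lambda)$ ranges over
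$P\times\Lin$, with the maximum metric, and its solution mapping is
$\widetilde\IE(p,\Lambda)=\IE(f_p+\Lambda,\cR(p))$. Put
\[
 \bar\rho=\sup_{\delta>0}\ \inf_{p\in\ball{\bar p}{\delta}}\sh(f_p,\cR(p)).
\]
We can now state the main result.

\begin{theorem}[Lipschitz lower semicontinuity of $\IE$]\label{thm:main}
Assume $(\mathcal A_1)$ and $(\mathcal A_2)$.

{\rm(I)} If $({\rm D}_\sigma)$ holds for some $\sigma>0$, then $\IE$ is Lipschitz
l.s.c.\ at $(\bar p,\bar x)$ and
\begin{equation}\label{eq:est1}
 \Liplsc\IE(\bar p,\bar x)\le r_-+\frac{2a+\ell(r_-+r_+)}{\sigma}.
\end{equation}

{\rm(II)} If $\dim\Y\ge2$, the following are equivalent:
\begin{itemize}
\item[(a)] $\widetilde\IE(p,\Lambda)\ne\varnothing$ for all $(p,\Lambda)$ near
$(\bar p,0)$;
\item[(b)] $\widetilde\IE$ is Lipschitz l.s.c.\ at $((\bar p,0),\bar x)$;
\item[(c)] the tilted family satisfies $({\rm O}_\sigma)$ at $((\bar p,0),\bar x)$
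for some $\sigma>0$;
\item[(d)] $\bar\rho>0$.
\end{itemize}
In this case $\bar\rho$ is the supremum of the numbers $\eta$ for which there is a
neighbourhood $V$ of $\bar p$ such that $\widetilde\IE(p,\Lambda)\ne\varnothing$
whenever $p\in V$ and $\|\Lambda\|<\eta$. For such $p$ and $\Lambda$, the set
$\widetilde\IE(p,\Lambda)$ is a singleton $\{x_p\}$ independent of $\Lambda$.
Moreover,
\begin{equation}\label{eq:est2}
 \clm\IE(\bar p)\le\frac{2a+(\ell+\bar\rho)(r_-+r_+)}{2\bar\rho},
\end{equation}
where the right side is read as $(r_-+r_+)/2$ if $\bar\rho=+\infty$.
\end{theorem}

\begin{proof}
Fix $s_\pm>r_\pm$. For $p$ near $\bar p$, let $x_0=x_0(p)\in\cR(p)$ satisfy
$\|x_0-\bar x\|\le s_-d(p,\bar p)$.

(I) Formula \eqref{eq:nu} and Lemma~\ref{lem:growth} with $\tau=0$ give, for $p$
near $\bar p$,
\begin{equation}\label{eq:nubound}
 \nu(p,x)\le(2a+\ell s_+)d(p,\bar p)+\ell\|x-\bar x\|,\qquad\forall x\in\cR(p).
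\end{equation}
Apply Proposition~\ref{pro:svi} with $\alpha=2a+\ell s_+$ and $\beta=\ell$, and
let $s_+\downarrow r_+$.

(II) Theorem~\ref{thm:radius}, applied for each $p$, gives (a)$\iff$(d) and the
description of $\bar\rho$. Together with Remark~\ref{rem:sharp}, it also gives
the assertion about $x_p$.

Assume (d) and let $0<\sigma<\bar\rho$. For $p$ near $\bar p$ the point $x_p$ is
$\sigma$-sharp, and $x_{\bar p}=\bar x$. For any $y^*\in\Sigma$,
\[
 \pair{y^*}{f_p(x_p)-f_p(x_0)}\le-\sigma\|x_p-x_0\|
 \le-\sigma\|x_p-\bar x\|+\sigma s_-d(p,\bar p).
\]
Compare this with \eqref{eq:growth} for $\tau=\sigma$, $z=x_p$ and $x=x_0$. We get
\[
 2\sigma\|x_p-\bar x\|\le[2a+(\ell+\sigma)(s_-+s_+)]\,d(p,\bar p).
\]
This proves (b) and, in the limit, \eqref{eq:est2}. If $\|\Lambda\|\le\sigma/2$,
then $x_p$ is $(\sigma/2)$-sharp for $f_p+\Lambda$. So the tilted family satisfies
$({\rm O}_{\sigma/2})$ with $z=x_p$, and (c) holds.

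Clearly (b) implies (a). Finally assume (c), with constants $\sigma$ and $\delta$.
Fix $y^*\in\Sigma$ and put $\varphi=y^*\circ f_p$. By \eqref{eq:nu} and
\eqref{eq:nubound},
\[
 \varphi(x_0)-\inf_{\cR(p)}\varphi\le\nu(p,x_0)=O(d(p,\bar p)).
\]
Apply \eqref{eq:EVP} on $\cR(p)$ with $\sigma/2$ in place of $\sigma$. For $p$ near
$\bar p$ the resulting point $\hat x$ lies in $\ball{\bar x}{\delta}$. Let
$\|\Lambda\|\le\min\{\delta,\sigma/2\}$. If $\hat x\notin\widetilde\IE(p,\Lambda)$,
then (c) provides $z\in\cR(p)\setminus\{\hat x\}$ with
\[
 \varphi(\hat x)-\varphi(z)\ge(\sigma-\|\Lambda\|)\|z-\hat x\|
 \ge\tfrac\sigma2\|z-\hat x\|,
\]
contrary to \eqref{eq:EVP}. Hence (a) holds.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:descent}, part (I) applies under the hypotheses of
\cite[Theorem 2]{U23} once $u$ is required to be tangent to the closed set
$\cR(p)$. Nothing need be assumed at infeasible points, and $\sigma>0$ is enough.
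If $r_-=0$, estimate \eqref{eq:est1} replaces the denominator $\sigma-1$ in
\eqref{eq:Uest} by $\sigma$. If $r_->0$, estimate \eqref{eq:Uest} can fail even for
tangent $u$. For $f_p(x)=3x$ on $\cR(p)=[7p,+\infty)$, $p\ge0$, it gives $13/2$,
while the modulus is $7$.

Unlike \eqref{eq:U}, condition $({\rm D}_\sigma)$ allows $\inte C=\varnothing$. For
instance, let $P=\X=\Y=L^2(0,1)$ with its positive cone $C$, and let $f_p(x)=x$
and $\cR(p)=p+C$. Then $\nu(p,x)=\|x-p\|$ on $\cR(p)$, so $({\rm D}_1)$ holds.
\end{remark}

\begin{example}[Both estimates are attained]
Let $a>0$, $r_\pm\ge0$ and $0<\sigma\le\ell$ be arbitrary. Take $\X=\Y=\R^2$ with
the maximum norm, $C=\R^2_+$, $P=[0,1]$, $\bar p=0$ and $\bar x=0$. Either let
$\theta=0$ and let $M$ be the right side of \eqref{eq:est1}, or let
$\theta=\sigma/\ell$ and let $M$ be the right side of \eqref{eq:est2} with
$\bar\rho=\sigma$. Put $h=\theta(M-r_+)-r_+$. In both cases
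\[
 2a+\ell(r_--h)=\sigma(M-r_-)\ge a,\qquad M\ge r_+ .
\]
It follows that $|r_--h|\le M-r_-$ and $|h|\le M$.

Let $\cR(0)=\{x:x_2\ge\theta|x_1|\}$. For $p>0$, let $\cR(p)$ be the segment from
$p(r_-,r_-)$ to $p(M,h)$. Then $\dist(0,\cR(p))=r_-p$ and
$\exc(\cR(p),\cR(0))=r_+p$. Let both components of $f_p(x)$ be
$\ell x_2+\psi_p(x_1)$. Here $\psi_p$ equals $ap$ on $(-\infty,r_-p]$, equals $-ap$
on $[Mp,+\infty)$, and is affine in between. Thus $(\mathcal A_1)$ and
$(\mathcal A_2)$ hold with the prescribed constants.

For $p>0$ the components of $f_p$ decrease along $\cR(p)$ at the constant rate
$\sigma$. So $\sh(f_p,\cR(p))=\sigma$ and $\IE(p)=\{p(M,h)\}$, and the modulus
equals $M$. If $\theta=0$, then $({\rm O}_\sigma)$ holds; at $p=0$ take
$z=(x_1,0)$. If $\theta=\sigma/\ell$, then $\bar x$ is $\sigma$-sharp and
$\bar\rho=\sigma$.
\end{example}

For $p$ with $\IE(p)\ne\varnothing$, let $\val(p)$ be the common value of $f_p$ on
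$\IE(p)$.

\begin{corollary}[Calmness of $\val$]
If $({\rm D}_\sigma)$ holds, then $\val$ is defined near $\bar p$ and
$\clm\val(\bar p)\le a+\ell\Liplsc\IE(\bar p,\bar x)$. If moreover
$\|y\|\le\gamma\sup_{y^*\in\Sigma}|\pair{y^*}{y}|$ on $\Y$, as is true for some
$\gamma$ when $\dim\Y<\infty$, then
\[
 \clm\val(\bar p)\le\gamma\,(a+\ell\max\{r_-,r_+\}).
\]
\end{corollary}

\begin{proof}
For $x\in\IE(p)$ we have
$\|\val(p)-\val(\bar p)\|\le a\,d(p,\bar p)+\ell\|x-\bar x\|$, which gives the first
bound. For the second, note that
$\pair{y^*}{\val(p)}=\inf_{\cR(p)}y^*\circ f_p$ for $y^*\in\Sigma$. Let $s_\pm>r_\pm$.
By $(\mathcal A_1)$ and $(\mathcal A_2)$, for $p$ near $\bar p$ and all
$y^*\in\Sigma$,
\[
 -(a+\ell s_+)d(p,\bar p)\le\pair{y^*}{\val(p)-\val(\bar p)}
 \le(a+\ell s_-)d(p,\bar p).\qedhere
\]
\end{proof}

Part (II) of Theorem~\ref{thm:main} enlarges the parameter space. The next result
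shows that for a typical family this is unnecessary.

\begin{theorem}[Generic necessity]\label{thm:generic}
Let $\dim\Y\ge2$. Assume only $(\mathcal A_1)$ and that $\cR$ is Lipschitz u.s.c.\
at $\bar p$. There is a set $\mathcal N\subseteq\Lin$, which is meagre if
$\cR(\bar p)$ is bounded and Lebesgue null if $\X$ and $\Y$ are
finite-dimensional, with the following property. Fix $\Lambda\notin\mathcal N$ and
$\bar x\in\widetilde\IE(\bar p,\Lambda)$ such that $\cR$ is Lipschitz l.s.c.\ at
$(\bar p,\bar x)$. Then, for the family $(f_p+\Lambda,\cR(p))_{p\in P}$, the
following are equivalent:
\begin{itemize}
\item[(a)] the problems are solvable for all $p$ near $\bar p$;
\item[(b)] the constant $\bar\rho$ of the family is positive;
\item[(c)] $({\rm O}_\sigma)$ holds for some $\sigma>0$;
\item[(d)] $({\rm D}_\sigma)$ holds for some $\sigma>0$;
\item[(e)] the solution mapping is Lipschitz l.s.c.\ at $(\bar p,\bar x)$.
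\end{itemize}
\end{theorem}

\begin{proof}
Let
$E^k=\{\Lambda:\widetilde\IE(p,\Lambda)\ne\varnothing\ \ \forall p\in\ball{\bar p}{1/k}\}$.
If $\cR(\bar p)$ is bounded, choose $k_0$ such that $\cR(p)$ is bounded for all
$p\in\ball{\bar p}{1/k_0}$; otherwise let $k_0=1$. By Proposition~\ref{pro:thin},
the set $\mathcal N=\bigcup_{k\ge k_0}(E^k\setminus\inte E^k)$ is meagre or null,
as claimed.

The family in the statement satisfies $(\mathcal A_1)$ and $(\mathcal A_2)$, with
$\ell+\|\Lambda\|$ in place of $\ell$. If (a) holds, then $\Lambda\in E^k$ for some
$k\ge k_0$, and so $\Lambda\in\inte E^k$. Now (b) follows from
Theorem~\ref{thm:radius}. Next, (b) implies (c) by Theorem~\ref{thm:main}(II),
(c) implies (d) by Lemma~\ref{lem:descent}, and (d) implies (e) by
Theorem~\ref{thm:main}(I). Clearly (e) implies (a).
\end{proof}

It remains to compute $\bar\rho$ without solving the perturbed problems. Suppose
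that each $f_p$ is Lipschitz on $\Omega$. For $x\in\cR(p)$ and $y^*\in\Sigma$ put
\[
 G(p,x,y^*)=\partial(y^*\circ f_p)(x)+N(\cR(p),x),
\]
where $\partial$ and $N$ are Clarke's subdifferential and normal cone. We use the
Fermat rule \cite[Sections 2.3 and 2.4]{Clarke}: if $x$ minimizes a sum
$\varphi+\psi$ of locally Lipschitz functions over $S$, then
$0\in\partial\varphi(x)+\partial\psi(x)+N(S,x)$. Define
\[
 \kappa=\sup_{\delta>0}\,\inf\{\dist(0,\bd G(p,x,y^*)):\
 p\in\ball{\bar p}{\delta},\ x\in\cR(p)\cap\ball{\bar x}{\delta},\ y^*\in\Sigma\}.
\]
The distance from the origin to the boundary of a subdifferential is borrowed
from the perturbation theory of error bounds \cite{KLT}. We also need a uniform
version of subsmoothness \cite{ADT}:
\begin{itemize}
\item[$(\mathcal A_3)$] Each $f_p$ is Lipschitz on $\Omega$. For every $\epsilon>0$
there is $\delta>0$ such that
\[
 \pair{y^*}{f_p(z)-f_p(x)}\ge\pair{v}{z-x}-\epsilon(1+\|v\|)\|z-x\|
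\]
for all $p\in\ball{\bar p}{\delta}$, $x,z\in\cR(p)\cap\ball{\bar x}{\delta}$,
$y^*\in\Sigma$ and $v\in G(p,x,y^*)$.
\end{itemize}
We speak of the \emph{convex case} if $\Omega$, the sets $\cR(p)$ and the
functions $y^*\circ f_p$, $y^*\in\Sigma$, are convex. The inequality then holds
with $\epsilon=0$ for all $x,z\in\cR(p)$.

\begin{theorem}[First-order criterion]\label{thm:first}
Let $\dim\Y\ge2$ and assume $(\mathcal A_1)$--$(\mathcal A_3)$. Then
\[
 \bar\rho=\min\{\sh(f_{\bar p},\cR(\bar p)),\ \kappa\}.
\]
In the convex case, $\bar\rho=\kappa$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By definition $\bar\rho\le\sh(f_{\bar p},\cR(\bar p))$. To prove
$\bar\rho\le\kappa$, let $0<\epsilon<\sigma<\bar\rho$. By Theorem~\ref{thm:main}, for
$p$ near $\bar p$ there is a $\sigma$-sharp solution $x_p$, and $x_p\to\bar x$ as
$p\to\bar p$. Let $y^*\in\Sigma$. For $\|v\|\le\sigma$ the point $x_p$ minimizes
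$y^*\circ f_p-v$ on $\cR(p)$. So $\sigma\UB^*\subseteq G(p,x_p,y^*)$.

If instead $x\in\cR(p)\setminus\{x_p\}$, with $(p,x)$ near $(\bar p,\bar x)$, then
$(\mathcal A_3)$ gives, for $v\in G(p,x,y^*)$,
\[
 -\sigma\|x_p-x\|\ge\pair{y^*}{f_p(x_p)-f_p(x)}
 \ge-[\|v\|+\epsilon(1+\|v\|)]\,\|x_p-x\|.
\]
Hence
\begin{equation}\label{eq:nonstat}
 \dist(0,G(p,x,y^*))\ge\frac{\sigma-\epsilon}{1+\epsilon}>0.
\end{equation}
In both cases $\dist(0,\bd G(p,x,y^*))\ge(\sigma-\epsilon)/(1+\epsilon)$. Letting
$\epsilon\downarrow0$ and $\sigma\uparrow\bar\rho$ gives $\kappa\ge\bar\rho$.

\emph{Lower bound.} Let
$0<\sigma<\tau<\min\{\sh(f_{\bar p},\cR(\bar p)),\kappa\}$ and
$\epsilon=(\tau-\sigma)/(1+\tau)$. Take $\delta$ as in $(\mathcal A_3)$, and so small
that the infimum in the definition of $\kappa$ exceeds $\tau$. The point $\bar x$ is
$\tau$-sharp. By $(\mathcal A_2)$ and Lemma~\ref{lem:growth}, there is $K>0$ such
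that each $p$ near $\bar p$ admits $x_0\in\cR(p)$ with
\begin{equation}\label{eq:K}
 \pair{y^*}{f_p(z)-f_p(x_0)}\ge\tau\|z-\bar x\|-Kd(p,\bar p),
 \qquad\forall z\in\cR(p),\ \forall y^*\in\Sigma.
\end{equation}
Fix such a $p\in\ball{\bar p}{\delta}$ with $2Kd(p,\bar p)\le(\tau-\sigma)\delta$.

Let $y^*\in\Sigma$ and $\varphi=y^*\circ f_p$. By \eqref{eq:K}, $\varphi$ is bounded
below on $\cR(p)$. Let $\hat x$ be given by \eqref{eq:EVP}. Since
$\varphi(\hat x)\le\varphi(x_0)$, inequality \eqref{eq:K} yields
$\tau\|\hat x-\bar x\|\le Kd(p,\bar p)$, so $\hat x\in\ball{\bar x}{\delta}$. By the
Fermat rule, $G(p,\hat x,y^*)$ meets $\sigma\UB^*$. Thus the connected set
$\tau\UB^*$ meets $G(p,\hat x,y^*)$ but not its boundary, and therefore
\[
 \tau\UB^*\subseteq G(p,\hat x,y^*).
\]
Let $z\in\cR(p)$. If $\|z-\bar x\|\le\delta$, use $(\mathcal A_3)$ with $\|v\|=\tau$
and $\pair{v}{z-\hat x}=\tau\|z-\hat x\|$. This gives
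$\varphi(z)-\varphi(\hat x)\ge\sigma\|z-\hat x\|$. If $\|z-\bar x\|>\delta$, then by
\eqref{eq:K}
\[
 \varphi(z)-\varphi(\hat x)-\sigma\|z-\hat x\|
 \ge(\tau-\sigma)\|z-\bar x\|-Kd(p,\bar p)-\sigma\|\hat x-\bar x\|\ge0.
\]
So $\sh(y^*\circ f_p,\cR(p))\ge\sigma$ for every $y^*\in\Sigma$. By \eqref{eq:scal},
$\sh(f_p,\cR(p))\ge\sigma$. Hence $\bar\rho\ge\sigma$, and the formula follows.

In the convex case, let $0<\tau<\kappa$. Since $0\in G(\bar p,\bar x,y^*)$, the same
connectedness argument gives $\tau\UB^*\subseteq G(\bar p,\bar x,y^*)$ for all
$y^*\in\Sigma$. By the subgradient inequality and \eqref{eq:dual}, $\bar x$ is
$\tau$-sharp. So $\sh(f_{\bar p},\cR(\bar p))\ge\kappa$.
\end{proof}

For smooth inequality constraints, convex or not, the criterion involves only the
unperturbed problem, and the modulus can be found exactly. Let $\X=\R^n$ with any
norm. Let $P$ be a neighbourhood of $\bar p=0$ in $(\R^m,\|\cdot\|_\infty)$, and let
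\[
 f_p=f,\qquad\cR(p)=\{x\in\R^n:\ g_i(x)\le p_i,\ i=1,\dots,m\},
\]
where $f$ and the $g_i$ are of class $C^1$. Put $A={\rm D}f(\bar x)$,
$I=\{i:g_i(\bar x)=0\}$ and $b_i=\nabla g_i(\bar x)$. The
Mangasarian--Fromovitz condition at $\bar x$ asks for $u_0$ with
$\pair{b_i}{u_0}<0$ for all $i\in I$. Define
\[
 W=\bigcup\big\{\cone\{b_j:j\in J\}:\ J\subseteq I,\ |J|<n\big\}.
\]

\begin{corollary}\label{cor:nlp}
In this setting, let $\dim\Y\ge2$. Assume $(\mathcal A_1)$, $(\mathcal A_2)$ and the
Mangasarian--Fromovitz condition at $\bar x$. Then
\begin{equation}\label{eq:nlprad}
 \bar\rho=\min\Big\{\sh(f,\cR(0)),\ \inf_{y^*\in\Sigma}\dist(-A^*y^*,W)\Big\}.
\end{equation}
Suppose that $\bar\rho>0$. Fix any $y^*\in\Sigma$, and let $\mathcal J$ be the family
of the sets $J\subseteq I$ with $|J|=n$ and $-A^*y^*\in\cone\{b_j:j\in J\}$. Then
\begin{equation}\label{eq:nlpmod}
 \Liplsc\IE(0,\bar x)=\max_{J\in\mathcal J}\,\max\{\|u\|:\
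 \pair{b_i}{u}\le1\ \forall i\in I,\ \ \pair{b_j}{u}\ge-1\ \forall j\in J\}.
\end{equation}
\end{corollary}

\begin{proof}
Scale $u_0$ so that $\pair{\nabla g_i(x)}{u_0}\le-1$ for $i\in I$ and $x$ near
$\bar x$. For $(p,x)$ near $(0,\bar x)$ with $x\in\cR(p)$, the active set
$I(p,x)=\{i:g_i(x)=p_i\}$ is contained in $I$. By \cite[Theorem 6.14]{RW},
$N(\cR(p),x)$ is the cone generated by the active gradients. So the elements of
$G(p,x,y^*)$ are the vectors
\begin{equation}\label{eq:v}
 v={\rm D}f(x)^*y^*+\sum_{i\in I(p,x)}\lambda_i\nabla g_i(x),\qquad\lambda_i\ge0.
\end{equation}
Pairing with $u_0$ gives
\begin{equation}\label{eq:mult}
 \sum_i\lambda_i\le c(1+\|v\|),
\end{equation}
with $c$ independent of $p$, $x$ and $y^*$.

Let $\eta>0$. For $x,z\in\cR(p)$ near $\bar x$ and $i\in I(p,x)$, continuity of the
derivatives gives
\begin{gather*}
 \pair{\nabla g_i(x)}{z-x}\le g_i(z)-g_i(x)+\eta\|z-x\|\le\eta\|z-x\|,\\
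 \|f(z)-f(x)-{\rm D}f(x)(z-x)\|\le\eta\|z-x\|.
\end{gather*}
With \eqref{eq:v} and \eqref{eq:mult}, this proves $(\mathcal A_3)$.

Let $w$ be the infimum in \eqref{eq:nlprad}. We show that $\kappa=w$. Given
$J\subseteq I$ with $|J|<n$, put $p_i=0$ for $i\in J$ and $p_i=t$ otherwise, with
$t>0$ small. Then $G(p,\bar x,y^*)=A^*y^*+\cone\{b_j:j\in J\}$ is closed with empty
interior, so it equals its boundary. Hence $\kappa\le w$.

Conversely, let $v\in\bd G(p,x,y^*)$. By Carath\'eodory's theorem, we can write
\eqref{eq:v} so that the gradients with $\lambda_i>0$ are linearly independent.
There are fewer than $n$ of them, for otherwise $v$ would be an interior point.
Thus, for $(p,x)$ near $(0,\bar x)$,
\[
 w\le\Big\|A^*y^*+\sum_i\lambda_ib_i\Big\|\le\|v\|+\eta+\eta c(1+\|v\|).
\]
As $\eta$ is arbitrary, $w\le\kappa$. Theorem~\ref{thm:first} now gives
\eqref{eq:nlprad}.

Let $\bar\rho>0$, so that $-A^*y^*\notin W$. The left side of \eqref{eq:nlpmod} is
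$L=\limsup_{p\to0}\|x_p-\bar x\|/\|p\|_\infty$, which is finite by
\eqref{eq:est2}. Take $p^k\to0$ such that $(x_{p^k}-\bar x)/\|p^k\|_\infty\to u$ with
$\|u\|=L$. By the Fermat rule and Carath\'eodory's theorem, $v=0$ has a
representation \eqref{eq:v} at $(p^k,x_{p^k})$ supported on a set $J$ of at most
$n$ active indices. Along a subsequence $J$ is constant and, by \eqref{eq:mult},
the multipliers converge. So $-A^*y^*\in\cone\{b_j:j\in J\}$, which forces
$J\in\mathcal J$. We have $g_i(x_{p^k})\le\|p^k\|_\infty$ for $i\in I$ and
$g_j(x_{p^k})\ge-\|p^k\|_\infty$ for $j\in J$. Dividing by $\|p^k\|_\infty$ and passing
to the limit shows that $u$ is admissible in \eqref{eq:nlpmod}.

Conversely, let $J\in\mathcal J$ and let $u$ be admissible for $J$. For small $t>0$
put $x(t)=\bar x+tu$ and
\[
 p_j(t)=g_j(x(t))\quad(j\in J),\qquad p_i(t)=\max\{g_i(x(t)),0\}\quad(i\notin J).
\]
Then $\|p(t)\|_\infty\le t+o(t)$, $x(t)\in\cR(p(t))$ and $J\subseteq I(p(t),x(t))$.
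Since $-A^*y^*\notin W$, the vectors $b_j$, $j\in J$, form a basis in which
$-A^*y^*$ has positive coordinates. By continuity, $0\in G(p(t),x(t),y^*)$ for small
$t$. By \eqref{eq:nonstat}, $x(t)=x_{p(t)}$. Hence $\|u\|\le L$.
\end{proof}

For a single functional, the requirement $-A^*y^*\notin W$ is N\"urnberger's
condition \cite{Nur}, known from the Lipschitz stability theory of scalar convex
programs \cite{CKLP}. Calmness moduli for scalar linear programs are computed in
\cite{CHLP}. The persistence of least elements of polyhedra under changes of the
right-hand side goes back to \cite{CV}. Corollary~\ref{cor:nlp} shows that the
stability of the tilted family requires N\"urnberger's condition for every
$y^*\in\Sigma$. Checking it for the individual criteria is not enough.

\begin{example}
Let $\X=\Y=\R^2$ with the maximum norm, $C=\R^2_+$, $\bar x=0$ and
\[
 \cR(p)=\{x:\ -x_1\le p_1,\ -x_2\le p_2,\ -x_1-x_2\le p_3\}.
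\]
Here $-W$ consists of the rays through $(1,0)$, $(0,1)$ and $(1,1)$.

For $f(x)=(2x_1+x_2,\ x_1+2x_2)$ we have $\sh(f,\cR(0))=1$, and the gradients of
both components avoid $-W$. Their average does not, so $\bar\rho=0$. In fact
$\IE(0,0,-t)=\varnothing$ for all $t>0$.

For $f(x)=(2x_1+x_2,\ 3x_1+x_2)$, formula \eqref{eq:nlprad} gives $\bar\rho=1$.
Moreover $\mathcal J=\{\{1,2\},\{1,3\}\}$, and \eqref{eq:nlpmod} gives the modulus
$2$. This agrees with the explicit solution
$x_p=(-p_1,\max\{-p_2,\,p_1-p_3\})$.
\end{example}

\section{Conclusions}\label{sec:5}

With two or more criteria, ideal efficient solutions survive all small linear
perturbations of the objective only by staying in place. As a result, the
persistence of solutions and their Lipschitz stability are the same property for
tilted families, and also for generic ones. A single constant $\bar\rho$ decides
this property, measures the admissible perturbations and bounds the modulus.

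For the exceptional families of Theorem~\ref{thm:generic}, condition
$({\rm D}_\sigma)$ is still sufficient, but no converse is claimed. We also do not
know whether boundedness can be removed from Proposition~\ref{pro:thin}(i) in
infinite dimensions.

\end{document}
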